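# Markov $k$-Server on Trees of Bounded Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the $k$-server problem when requests are produced by a finite Markov chain whose state is visible to the algorithm. Coester and Tudose asked whether the optimal online policy can be approximated within a constant factor in polynomial time. We prove that it can on every tree of bounded depth, with arbitrary degrees and edge lengths. For a known chain, depth $h$ and horizon $T$, we compute a deterministic policy whose expected cost is at most $2^{O(h^2)}$ times that of the best online policy. The running time is $2^{O(h)}$ times a polynomial in the input size and $T$. For an unknown chain and fixed $h$, polynomially many samples give the same factor for the long-run average cost, up to an additive $\varepsilon$. The question for general metrics remains open.

## 1 Introduction

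In the *$k$-server problem* [MMS90], $k$ servers occupy points of an $n$-point metric space. Requests to points arrive one at a time, and each must be answered by bringing a server there. The cost is the total distance traveled. Against the best solution in hindsight, a factor of $\Omega(\log k)$ is unavoidable, even for independent requests on a uniform metric [FKL+91]. When requests are random, however, one can compare with the best *online* policy, and the obstacle to a constant factor is then computational.

Coester and Tudose [CT26] study this benchmark for metrical task systems with *Markov requests*. For $k$-server, their model has a finite set $\mathcal X$ of states. Given $x_{t-1}=x$, the next state and request $(x_t,r_t)$ are drawn from a distribution $\mathcal D_x$, and the algorithm sees both before it moves. They find a nearly optimal policy in time polynomial in the number of configurations, which is $\binom nk$ here. They ask whether a constant-factor approximation can be found in time polynomial in the natural parameters.

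Constant factors are known for paging, which is the uniform metric [KPR00, LPR99, PV25]. There the only decision is which page to evict. On a tree of depth two, a policy must also divide its servers among clusters, and the value of one more server in a cluster is itself determined by a stochastic control problem. To our knowledge, no polynomial-time constant-factor approximation was known at this depth. We give one for every fixed depth.

Formally, the points are $n$ nodes of a rooted tree with nonnegative rational edge lengths. The *depth* $h\ge1$ is the largest number of edges on a path from the root to a leaf. The servers start at $k$ distinct points. We also treat a more general *penalty version*. In it, the servers always occupy $k$ distinct points, and a request is a nonnegative vector $c$ indexed by the points. After moving, the policy pays $c(v)$ for every unoccupied point $v$.

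### 1.1 Our results

Let $\mathrm{OPT}$ be the least expected cost of an online policy over the first $T$ steps, for given initial state and configuration.

**Theorem 1 (Known chain).** Suppose the tree has depth $h$, and the distributions $\mathcal D_x$ have finite support and are listed explicitly with rational entries. In time $2^{O(h)}\mathrm{poly}(\text{input size},T)$ one can deterministically compute a deterministic online policy whose expected cost over $T$ steps is at most $C_h\cdot\mathrm{OPT}$, where $C_h=2^{O(h^2)}$. The same time bound covers running the policy. This holds both for $k$-server and for the penalty version.

There is no additive term, and $C_h$ does not depend on $k$, $n$, $|\mathcal X|$, $T$ or the edge lengths.

The second theorem is in the learning model of [CT26], where the chain is irreducible and unknown. A *conditional oracle* samples from $\mathcal D_x$ for a state $x$ of our choice. A *stationary oracle* draws $x$ from the stationary distribution and returns it together with a sample from $\mathcal D_x$. Let $g^*$ be the optimal long-run average cost per step, and let $D$ be the diameter of the point set.

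**Theorem 2 (Unknown chain).** Consider $k$-server on a tree of fixed depth $h$, and let $\varepsilon\in(0,D)$ and $\delta\in(0,1)$. With either oracle, $\mathrm{poly}(n,|\mathcal X|,D/\varepsilon,\log(1/\delta))$ calls suffice to find, with probability at least $1-\delta$, a policy of average cost at most $C_h\,g^*+\varepsilon$. The running time is polynomial in the number of calls and the input size.

### 1.2 Related work

**Adversarial requests.** The deterministic competitive ratio of $k$-server is $k$ [CKZ26]. The randomized ratio is $\Omega(\log^2k)$ on some metrics [BCR23], and a recent preprint gives a matching upper bound [Ope26]. Weighted paging, which corresponds to depth one, admits ratio $O(\log k)$ [BBN12]. Deeper trees were treated in [BBMN15, BCL+18], and we take from those papers the idea of using one variable for each subtree and each possible server count.

**Stochastic requests.** Markov paging was introduced by Karlin, Phillips and Raghavan [KPR00], who obtained a constant factor. The algorithm of [LPR99] achieves a factor of $2$ [PV25], and that analysis is tight [Vak26]. For IID requests on any metric, a policy based on $k$-median approximates the online optimum within a constant [CL06]. It is also $O(\log k)$-competitive [KLNP26, Chr26]. For independent requests with varying distributions, Dehghani et al. [DEH+17] obtain a factor of $3$ on lines and circles and $O(\log n)$ in general. Their algorithm for correlated requests takes time polynomial in the number of possible request sequences, which can be exponential for a Markov chain.

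**Relaxations and rounding.** Our linear program stores only marginals conditioned on the current state, as do relaxations of weakly coupled Markov decision processes [AM08]. We set aside the variables with large values, cover the residual demand separately, and turn a failed rounding into a cutting plane. This pattern comes from the use of knapsack-cover inequalities by Carr et al. [CFLP00]. Our rule for raising prices is a stochastic relative of primal-dual algorithms for knapsack cover [CS15].

## 2 Preliminaries

**Reduction to penalties.** Replace a $k$-server request by a penalty of $2D$ on the requested point. Paying this penalty costs at least as much as a round trip by some server. Moreover, every $k$-server policy can be made *lazy* online at no extra cost [BE98]: it then moves at most one server per step, and only to an unoccupied requested point. Hence the two problems have the same optimum, and it suffices to prove Theorem 1 for penalties.

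**Layered chain.** We include the time and the current request in the state, and discard unreachable states. This gives a Markov chain $x_0,\dots,x_T$ of polynomial size, with transition probabilities $P(x,x')$. State $x$ is visited with probability $\mu_x$, and each $x\ne x_0$ carries a penalty vector $c_x$. For a sequence $f(0),\dots,f(T)$, write $\mathrm{TV}(f)=\sum_{t=1}^T|f(t)-f(t-1)|$.

**The tree.** Let $w_u$ be the length of the edge from $u$ to its parent. Sums involving $w_u$ omit the root. The following two claims are proved in Appendix A.

**Claim 3 (Normal form).** At the loss of a factor $8h^2$, we may assume the following. The points are exactly the leaves, every $w_u$ is zero or an integer power of two, and $w_v\le w_u$ whenever $v$ is a child of a non-root node $u$.

A *hole* is an unoccupied leaf. Let $n_u$ be the number of leaves in the subtree of $u$. Fix a deterministic optimal policy, and let $H_u(t)$ be its number of holes in that subtree after step $t$. Its movement cost is $\sum_uw_u\mathrm{TV}(H_u)$.

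Call an integer vector $G$ indexed by the nodes *valid* if
$$G_{\rm root}=n-k,\qquad G_v\in\{0,1\}\text{ for leaves }v,\qquad G_u\le\sum_{v\text{ child of }u}G_v\text{ for internal }u.$$
Thus children may supply more holes than their parent needs.

**Claim 4 (Following valid vectors).** Suppose integer vectors $G(0)=H(0),G(1),\dots,G(T)$ are revealed online. There is a polynomial-time online policy with movement cost at most $\sum_uw_u\mathrm{TV}(G_u)$ that, whenever $G(t)$ is valid, occupies every leaf $v$ with $G_v(t)=0$.

**Overview of techniques.** Imagine that we knew the distribution of each $H_u$ given the current state. We could then ask each subtree for as many holes as the optimum has there with at least some small constant probability. This quantile can change far more often than the optimum moves. We show, by a martingale argument in reversed time, that a counter kept between two such quantiles moves little.

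The children's quantiles need not add up to the parent's, because the optimum may spread its holes over many places that are individually unlikely. We cover the shortfall by purchasing extra holes at prices computed by backward induction. The prices at a node act as rents for its parent, which is how costs pass between levels. Since the optimum is unlikely to use any small set of bargains, it pays a constant fraction of these prices.

We do not actually know the distributions. However, the last comparison is a *linear* inequality in them. Every candidate therefore yields either a good policy or a cutting plane.

**Paper organization.** Section 3 proves Theorem 1, and Section 4 derives Theorem 2 from it.

## 3 Known Markov chains

For a node $u$ at depth $\ell$, put
$$\Lambda=128^h,\qquad \gamma_u=128^{\ell-h},\qquad \theta_u=\tfrac14(32\Lambda)^{-\ell},\qquad \theta=\tfrac14(32\Lambda)^{-h}.$$

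### 3.1 Marginals and their quantiles

For each node $u$ and $1\le s\le n_u$, introduce a variable $y_x(u,s)\in[0,1]$ for each state and a variable $z_{x,x'}(u,s)\in[0,1]$ for each transition. Set $y_x(u,n_u+1)=0$. Call $(y,z)$ *feasible* if:

1. $y_x(u,s)$ is nonincreasing in $s$;
2. $y_{x_0}(u,s)=\mathbf 1[H_u(0)\ge s]$ and $y_x({\rm root},s)=\mathbf 1[n-k\ge s]$;
3. $\mu_{x'}\,y_{x'}=\sum_x\mu_xP(x,x')\,z_{x,x'}$ for every $x'\ne x_0$.

Its cost is
$$L(y,z)=\mathbb E\sum_{t=1}^T\Big[\sum_{u,s}w_u\big|z_{x_{t-1},x_t}(u,s)-y_{x_{t-1}}(u,s)\big|+\sum_{v\text{ leaf}}c_{x_t}(v)\,y_{x_t}(v,1)\Big].$$
No constraint links a node to its children. The cutting planes will supply those links.

The optimal policy gives the feasible pair
$$y^*_x(u,s)=\Pr[H_u(t)\ge s\mid x_t=x],\qquad z^*_{x,x'}(u,s)=\Pr[H_u(t+1)\ge s\mid x_t=x,\ x_{t+1}=x'].$$
Since the policy is online, $H_u(t)$ is independent of $x_{t+1}$ given $x_t$. Jensen's inequality therefore gives $L(y^*,z^*)\le\mathrm{OPT}$.

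Until Section 3.5, fix an arbitrary feasible $(y,z)$ and write $L=L(y,z)$. Define quantiles $Q^1_u\le Q^2_u\le Q^3_u\le Q^4_u$ by
$$Q^i_u(x)=\big|\{s:\ y_x(u,s)\ge(5-i)\theta_u\}\big|.$$
For $i=1,2,3$, define a counter $F^i_u$. It starts at $F^i_u(0)=H_u(0)$, and $F^i_u(t)$ is the integer in $[Q^i_u(x_t),Q^{i+1}_u(x_t)]$ closest to $F^i_u(t-1)$. The policy will use $F^1$ and $F^3$, and the analysis will use $F^2$.

**Claim 5 (The counters move little).** For $i=1,2,3$, we have $\sum_uw_u\,\mathbb E\,\mathrm{TV}(F^i_u)\le18L/\theta^2$.

*Proof.* Fix $u$ and $s$. Let $Y_t=y_{x_t}(u,s)$ and $Y'_t=z_{x_{t-1},x_t}(u,s)$. Put
$$\alpha_t=Y'_t-Y_{t-1},\qquad \xi_t=Y_t-Y'_t,\qquad \Delta=\mathbb E\sum_t|\alpha_t|.$$
Let $\mathcal G_t$ be the $\sigma$-field generated by $x_t,\dots,x_T$. Then $\xi_t$ is $\mathcal G_{t-1}$-measurable. Condition 3 and the Markov property give $\mathbb E[\xi_t\mid\mathcal G_t]=0$. Consequently,
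$$\mathbb E\,\xi_t^2=\mathbb E\,(Y'_t)^2-\mathbb E\,Y_t^2\le\mathbb E\,Y_{t-1}^2-\mathbb E\,Y_t^2+2\,\mathbb E|\alpha_t|.$$
As $Y_0$ is deterministic and $|\mathbb EY_T-Y_0|\le\Delta$, we have $Y_0^2-\mathbb EY_T^2\le2\Delta$. Summing over $t$ gives $\sum_t\mathbb E\,\xi_t^2\le4\Delta$.

Call time $t$ *high* if $Y_t\ge(5-i)\theta_u$, and *low* if $Y_t<(4-i)\theta_u$. The indicator $\mathbf 1[F^i_u\ge s]$ turns on only at high times and turns off only at low times. Time $0$ is high if the indicator starts on, and low otherwise. So if the indicator changes $J$ times, there are $J+1$ times that are alternately high and low.

Let $\sigma_0$ be the last time that is high or low. Let $\sigma_j$ be the last time before $\sigma_{j-1}$ of the opposite type, or $0$ if there is none. For $1\le j\le J$ we have $|Y_{\sigma_{j-1}}-Y_{\sigma_j}|\ge\theta$. At least half of this difference comes from the $\alpha_t$ or from the $\xi_t$, so
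$$J\le\frac2\theta\sum_t|\alpha_t|+\frac4{\theta^2}\sum_{j\ge1}\Big(\sum_{\sigma_j<t\le\sigma_{j-1}}\xi_t\Big)^2.$$
The event $\{\sigma_j<t\le\sigma_{j-1}\}$ belongs to $\mathcal G_t$, so the cross terms in each square have expectation zero. Hence $\mathbb EJ\le2\Delta/\theta+16\Delta/\theta^2\le18\Delta/\theta^2$. Finally, $\mathrm{TV}(F^i_u)$ is the sum of $J$ over all $s$. Multiplying by $w_u$ and summing proves the claim. ∎

For an internal node $u$ and a state $x$, which we suppress, define
$$Z_u=\sum_vQ^1_v,\qquad W_u=\sum_v(Q^3_v-Q^1_v),\qquad a_u=Q^2_u-Z_u,\qquad b_u=Q^4_u-Z_u.$$
The sums run over the children of $u$. Note that $a_u\le b_u$ and $W_u\ge0$.

### 3.2 Prices

Let $\Omega=\max_x\sum_vc_x(v)$, an upper bound on the penalty in any step.

Each non-root node $v$ offers *items* $(v,1),\dots,(v,n_v)$ to its parent. Holding an item will entitle the parent to $\gamma_v$ extra holes in the subtree of $v$. Item $i=(v,s)$ has *weight* $w_i=w_v$ and, in each state $x\neq x_0$, a *rent* $\rho_x(i)\ge0$. For a leaf $v$, set
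$$\rho_x(v,1)=\begin{cases}c_x(v)&\text{if }Q^2_v(x)=0,\\ \Omega&\text{otherwise.}\end{cases}$$

The other rents are defined from the bottom up. Each internal node $u$ has two kinds of *tables*. Every table has an index $j$ and is *active* in certain states.

- **Base tables** cover the shortfall in the quantiles. There is one for each $j=7h,\dots,7h+\lceil\log_2n\rceil$. It is active when $W_u<2b_u$ and $2^{j-1}<\Lambda b_u\le2^j$.
- **Relay tables** supply the items that $u$ offers. If $u$ is not the root, there is one for each $j=0,\dots,\lfloor\log_2n_u\rfloor$. It is active when $W_u-a_u\le2^{j-1}$.

A table at $u$ assigns to each state $x\ne x_0$ a *price* $p_x$, and a *value* $V_x(i)$ for each item $i$ offered to $u$. We compute these backward in time. Let $\bar V_x(i)=\sum_{x'}P(x,x')V_{x'}(i)$, which is $0$ in the last layer, and set
$$U_x(i)=p_x-\rho_x(i)+\bar V_x(i),\qquad V_x(i)=\min\{w_i,\max\{0,U_x(i)\}\}.$$
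Item $i$ is *tight* if $U_x(i)\ge w_i$. If the table is inactive, then $p_x=0$. Otherwise $p_x$ is the least number in $[0,\Omega]$ that makes at least $\lceil2^{j-3}\rceil$ items tight, or $\Omega$ if there is no such number.

To complete the recursion, let $\rho_x(u,s)$ be the price in the relay table of $u$ with index $\lfloor\log_2s\rfloor$.

**Claim 6 (Price inequalities).** In a table of index $j$, the set $S_x=\{i:U_x(i)>w_i\}$ has fewer than $2^{j-3}$ elements. Moreover,
$$\rho_x(i)+V_x(i)-\bar V_x(i)\le p_x\qquad\text{if }U_x(i)\ge0,\tag{1}$$
$$\rho_x(i)+V_x(i)-\bar V_x(i)\ge p_x\,\mathbf 1[i\notin S_x]\qquad\text{for all }i.\tag{2}$$

*Proof.* If $p_x=0$, then $S_x$ is empty, because $\bar V_x(i)\le w_i$. If $p_x>0$, the items of $S_x$ remain tight at a slightly smaller price. Thus $|S_x|\le\lceil2^{j-3}\rceil-1<2^{j-3}$.

Inequality (1) says that $V_x(i)\le U_x(i)$ when $U_x(i)\ge0$. For $i\notin S_x$, inequality (2) says that $V_x(i)\ge U_x(i)$. For $i\in S_x$, it follows from $V_x(i)=w_i\ge\bar V_x(i)$. ∎

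### 3.3 The policy

Items are held by *tokens*. A base table of index $j$ has $2^j$ tokens, which are always *live*. An internal non-root node $u$ also has one token for each item $(u,s)$ that it offers. This token belongs to the relay table of index $\lfloor\log_2s\rfloor$, and it is live exactly when $(u,s)$ is held.

Every item comes in $32$ *copies*, and the item counts as held if any copy is held. A copy has at most one holder, a token holds at most one copy, and a token that is not live holds none. Initially nothing is held.

At step $t$ we process the internal nodes from the root down. At node $u$, we go through the live tokens in nondecreasing order of table index. Each token consults its own table in state $x_t$ and applies the first rule that fits:

1. If it held a copy of item $i$ after step $t-1$, no earlier token has claimed that copy in this step, and $U_{x_t}(i)\ge0$, it claims the copy again.
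2. If its table is active, it claims a copy of a tight item that has not yet been claimed in this step. If there is no such copy, it *fails*.
3. Otherwise it holds nothing.

Ties are broken in a fixed order. Fewer than $2^{j+2}\le32\lceil2^{j-3}\rceil$ tokens at $u$ have index at most $j$. Therefore a token can fail only when the price in its table is $\Omega$.

Let $N_u(t)$ be the number of items offered by $u$ that are held after step $t$, with $N_{\rm root}=0$. The policy applies Claim 4 to the vectors
$$G_u(t)=\max\big\{F^3_u(t),\ F^1_u(t)+\lceil\gamma_uN_u(t)\rceil\big\}.$$
Call a step *bad* if some token fails, or if the item of a leaf $v$ with $Q^2_v=1$ is held. Call it *good* otherwise.

**Claim 7 (Validity).** In every good step, $G(t)$ is valid.

*Proof.* At the root, all quantiles equal $n-k$. At a leaf $v$, the counters are at most $1$, and $N_v=1$ implies $F^1_v\le Q^2_v=0$. So $G_v\in\{0,1\}$.

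Fix an internal node $u$, drop its subscript, and let $\Sigma=\sum_vG_v-Z$, with the sum over its children. Since $\Sigma$ is an integer, $F^3_u\le Q^4_u$ and $F^1_u\le Q^2_u$, it suffices to show
$$\Sigma\ge b\qquad\text{and}\qquad\Sigma\ge a+\gamma N.$$

From $G_v\ge Q^3_v$ we get $\Sigma\ge W$. Let $M$ be the number of live tokens at $u$ whose tables are active. Each of them holds a copy, so $\sum_vN_v\ge M/32$. From $G_v\ge Q^1_v+128\gamma N_v$ we then get $\Sigma\ge4\gamma M$.

If $W\ge2b$, then $\Sigma\ge W\ge b$. If $W<2b$, then an active base table contributes at least $\Lambda b$ tokens to $M$, and hence at least $b$ to $4\gamma M$. This proves the first inequality.

For the second, we may assume $a+\gamma N>W$. If the token of $(u,s)$ belongs to an inactive relay table of index $j$, then
$$s<2^{j+1}<4(W-a)<4\gamma N\le N/2.$$
So at least $N/2$ live relay tokens have active tables, and they contribute at least $2\gamma N$ to $4\gamma M$. If $W<2b$, the base tokens contribute a further $b\ge a$. If $W\ge2b$, then $a\le W-a<\gamma N$, so $2\gamma N$ is already enough. ∎

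The cost of the policy is controlled by the total price charged to base tokens,
$$\mathrm{Base}=\sum_{\text{base tables}}2^j\sum_{x\neq x_0}\mu_x\,p_x,$$
where $j$ and $p$ are the index and the prices of the table.

**Claim 8 (Cost of the policy).** The expected cost of the policy is at most $37L/\theta^2+2h\cdot\mathrm{Base}$.

*Proof.* For an internal node $u$, let $A_u$ be the expected total, over all steps, of three charges:

- the rents of the held items offered to $u$;
- the weights of those among them that were not held in the previous step;
- $\Omega$ for each failure at $u$.

Fix a copy of an item $i$ offered to $u$. Let $\varphi_t$ be $V_{x_t}(i)$ in the table of its holder after step $t$. Let $\psi_t$ be $V_{x_t}(i)$ in the table of its holder after step $t-1$. Each is $0$ if there is no such holder, and $\psi_{T+1}=0$. Note that $\psi_1=0$.

Apply (1) to every token that holds a copy, and recall that a failing token has price $\Omega$. By the Markov property, $\bar V_{x_t}(i)$ in the holder's table is the conditional expectation of $\psi_{t+1}$. Summing over the steps gives
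$$\mathbb E[\text{rents and failure charges at }u]+\mathbb E\sum_{\text{copies}}\sum_{t=1}^T(\varphi_t-\psi_t)\le\mathbb E[\text{prices of live tokens at }u].$$

There are three cases for a copy in step $t$.

- If it is claimed by rule 1, then $\varphi_t=\psi_t$.
- If it is claimed by rule 2, then $\varphi_t=w_i\ge\psi_t$. The difference is $w_i$ if the copy was previously unheld.
- If it is not claimed, then $\varphi_t=0$. Here $\psi_t>0$ is possible only if the previous holder has ceased to be live. In that case $u$ is not the root, and $\psi_t\le w_i\le w_u$.

It follows that $A_u$ is at most the expected prices of the live tokens at $u$, plus $w_u$ times the expected number of times a token at $u$ ceases to be live.

The price of a live relay token is the rent of the corresponding item of $u$. Such a token ceases to be live at most as often as its item becomes newly held. So everything in this bound, except the base prices at $u$, is covered by the charges to the parent for items of $u$. By induction on depth, the sum of $A_u$ over any one depth is at most $\mathrm{Base}$. Hence $\sum_uA_u\le h\cdot\mathrm{Base}$.

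Now $\mathrm{TV}(G_u)\le\mathrm{TV}(F^1_u)+\mathrm{TV}(F^3_u)+\mathrm{TV}(N_u)$. By Claims 4 and 5, the expected movement cost is at most $36L/\theta^2$ plus twice the weight charges.

In a good step, a hole at leaf $v$ has $G_v=1$. Then either $y_{x_t}(v,1)\ge\theta$, or $(v,1)$ is held at rent $c_{x_t}(v)$. Holes of the first kind cost at most $L/\theta$ in expectation, and rent charges cover the second kind. In a bad step, the penalty is at most $\Omega$, which a rent or failure charge covers. The total is at most $37L/\theta^2+2\sum_uA_u$. ∎

### 3.4 What the optimal policy pays

For each non-root node $v$, let
$$e_v(t)=\max\{0,\ H_v(t)-F^2_v(t)\},\qquad R_v=\mathbb E\sum_{t=1}^T\sum_{s=1}^{e_v(t)}\rho_{x_t}(v,s).$$
We regard the optimum as *owning* the items $(v,1),\dots,(v,e_v(t))$, so $R_v$ is the rent it would pay for them. Note that $e_v(0)=0$.

A node has logarithmically many tables, and we must avoid charging all of them to the same items. We therefore list the owned items offered to $u$ in positions $1,2,\dots$ and split the list into *blocks*. Block $B_0(t)$ contains the item in position $1$. For $\ell\ge1$, block $B_\ell(t)$ contains the items in positions $2^{\ell-1}+1,\dots,2^\ell$. Positions beyond the end of the list are empty.

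**Claim 9 (Charging to blocks).** For each internal node $u$, the list can be maintained online so that there are numbers $K_{u,\ell}\ge0$ with the following properties. For every table at $u$ and every $\ell$,
$$\mathbb E\sum_{t=1}^Tp_{x_t}\,|B_\ell(t)\setminus S_{x_t}|\le K_{u,\ell}.\tag{3}$$
Furthermore,
$$K_u:=\sum_\ell K_{u,\ell}\le\sum_{v\text{ child of }u}\big(R_v+2w_v\,\mathbb E\,\mathrm{TV}(e_v)\big).\tag{4}$$

*Proof.* Keep the list sorted by nonincreasing weight, so that each weight class is contiguous. Process changes one item at a time.

- To insert an item, move the first item of each lighter class to just after the end of that class. Put the new item in the free position.
- To delete an item, fill its position with the last item of its class. Then move the last item of each lighter class to just before the start of that class.

The positive weights are powers of two. An update of weight $w$ therefore inserts or moves items of total weight at most $2w$.

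Let $K_{u,\ell}$ be the expected total rent of the items in $B_\ell$, plus the expected total weight of all entries into $B_\ell$. Then (4) holds.

For (3), sum (2) over $t$ and $i\in B_\ell(t)$. The set $B_\ell(t)$ is determined by $x_0,\dots,x_t$. In expectation we may thus replace $\bar V_{x_t}(i)$ by $V_{x_{t+1}}(i)$, read as $0$ for $t=T$. Over each uninterrupted stay of $i$ in the block, the values telescope to at most $w_i$. ∎

**Claim 10 (Bounding the rents).** We have $2\sum_uK_u\le16^h(\mathrm{OPT}+18L/\theta^2)$.

*Proof.* If $v$ is a leaf and $e_v=1$, then $H_v=1$ and $Q^2_v\le F^2_v=0$. The rent is then $c_{x_t}(v)$, which the optimum really pays. So the sum of $R_v$ over the leaves is at most the expected penalty of the optimum.

Next let $u$ be internal and not the root. We show that $R_u\le16K_u$. The relay table of index $j$ contributes at most $2^jp_{x_t}\mathbf 1[e_u\ge2^j]$ to $R_u$ in step $t$. If this is positive, then the table is active and $H_u\ge Q^2_u+2^j$. The list at $u$ then has length
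$$\sum_ve_v\ \ge\ H_u-\sum_vQ^3_v\ \ge\ 2^j+a_u-W_u\ \ge\ 2^{j-1}.$$
The length is an integer, so block $\ell=\max\{j-1,0\}$ is full. This block has at least $2^{j-2}$ items, and fewer than $2^{j-3}$ of them lie in $S_{x_t}$. The contribution is therefore at most $8p_{x_t}|B_\ell(t)\setminus S_{x_t}|$. Each block is used for at most two values of $j$, so (3) gives $R_u\le16K_u$.

Substituting this repeatedly into (4) yields
$$\sum_uK_u\le(1+16+\dots+16^{h-1})\Big(\sum_{v\text{ leaf}}R_v+2\sum_vw_v\,\mathbb E\,\mathrm{TV}(e_v)\Big).$$
Since $\mathrm{TV}(e_v)\le\mathrm{TV}(H_v)+\mathrm{TV}(F^2_v)$, Claim 5 bounds the second factor by $2(\mathrm{OPT}+18L/\theta^2)$. The first factor is less than $16^h/15$. ∎

We now define the cutting plane. For a base table at $u$, a state $x$ in which it is active, and a child $v$ of $u$, let
$$\kappa_v=Q^3_v-Q^1_v+|\{s:(v,s)\in S_x\}|.$$
Because the table is active,
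$$\sum_v\kappa_v=W_u+|S_x|<2b_u+2^{j-3}<2b_u+\Lambda b_u/4\le\Lambda b_u.\tag{5}$$
Define a function of a new argument $y'$ by
$$\Gamma_y(y')=\sum_{\text{base tables}}\ \sum_{x\text{ active}}\mu_x\,p_x\Big[\frac{b_u}4\,y'_x(u,Q^4_u)-\sum_v\kappa_v\,y'_x(v,Q^1_v+1)\Big].$$
All prices, quantiles and coefficients here are computed from $y$, so $\Gamma_y$ is linear in $y'$.

**Lemma 11 (A separating inequality).**
$$\Gamma_y(y)\ge\frac{\theta}{16\Lambda}\,\mathrm{Base}\qquad\text{and}\qquad\Gamma_y(y^*)\le16^h\Big(\mathrm{OPT}+\frac{18L}{\theta^2}\Big).$$

*Proof.* By the definition of the quantiles, $y_x(u,Q^4_u)\ge\theta_u$ and $y_x(v,Q^1_v+1)<4\theta_v=\theta_u/(8\Lambda)$. By (5), each bracket in $\Gamma_y(y)$ is at least $b_u\theta_u/8$. Since $b_u>2^{j-1}/\Lambda$, this is at least $2^j\theta/(16\Lambda)$. The first inequality follows.

For the second, fix a base table of index $j$ at $u$, and let $\ell=\max\{j-7h-1,0\}$. When the table is active, $b_u\ge1$ and $j-7h=\lceil\log_2b_u\rceil$. So block $\ell$ has at least $b_u/4$ positions, all among the first $b_u$.

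Write $I_v=\mathbf 1[H_v>Q^1_v]$. We claim that, whenever the table is active,
$$|B_\ell(t)\setminus S_{x_t}|\ge\frac{b_u}4\,\mathbf 1[H_u\ge Q^4_u]-\sum_v\kappa_vI_v.\tag{6}$$
This is trivial unless $H_u\ge Q^4_u$, so assume that inequality. Since $F^2_v\le Q^3_v$, we have $e_v\ge H_v-Q^1_v-(Q^3_v-Q^1_v)I_v$. Summing over the children gives
$$\sum_ve_v\ge b_u-\sum_v(Q^3_v-Q^1_v)I_v.$$
Thus at most $\sum_v(Q^3_v-Q^1_v)I_v$ positions of the block are empty. The optimum owns items of $v$ only if $I_v=1$. So at most $\sum_v|\{s:(v,s)\in S_{x_t}\}|\,I_v$ members of the block lie in $S_{x_t}$. This proves (6).

Given $x_t=x$, the expectation of the right side of (6) is exactly the bracket in $\Gamma_y(y^*)$. By (3), the table contributes at most $K_{u,\ell}$ to $\Gamma_y(y^*)$. Each block is used by at most two base tables, and Claim 10 completes the proof. ∎

### 3.5 Finding suitable marginals

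We use the central-cut ellipsoid method [GLS88, Theorem 3.2.1] in the following form. Suppose a convex set in a known ball contains a cube of side $2\zeta$. Suppose also that a procedure, given a query point, either stops or returns a hyperplane separating the point from the set. Then the method makes the procedure stop. The number and bit length of its queries are polynomial in the dimension, $\log(1/\zeta)$ and the encoding length of the ball.

*Proof of Theorem 1.* Put $C'=16^h(1+18/\theta^2)$. For a guess $\lambda>0$, let $\mathcal K_\lambda$ be the set of $y$ for which some feasible $(y,z)$ has $L(y,z)\le\lambda$. This is a projection of a polyhedron with a description of polynomial size.

We *accept* $y\in\mathcal K_\lambda$ if $\Gamma_y(y)\le2C'\lambda$. By Claim 8 and Lemma 11, the policy of an accepted point has expected cost at most $C''\lambda$, where
$$C''=\frac{37}{\theta^2}+\frac{64h\Lambda C'}{\theta}=2^{O(h^2)}.$$

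The tables and $\Gamma_y$ can be computed exactly in polynomial time. Indeed, if $R$ is a common denominator of the input numbers, all prices and values in layer $t$ are multiples of $R^{-(T-t+1)}$. They are also bounded by $\Omega+\max_uw_u$. By (5), the absolute values of the coefficients of $\Gamma_y$ sum to at most
$$\beta=1+2\Omega\Lambda nT\cdot(\text{number of nodes}).$$

Suppose $\lambda\ge\mathrm{OPT}$. Then $y^*\in\mathcal K_\lambda$, and Lemma 11 gives $\Gamma_y(y^*)\le C'\lambda$ for every $y\in\mathcal K_\lambda$. Let $\zeta=\min\{1,C'\lambda/(2\beta)\}$, and let $\mathcal C$ be the cube of points within $\ell_\infty$-distance $\zeta$ of $y^*$.

Given a query $\hat y$, use linear programming to look for $y\in\mathcal K_\lambda$ with $\|y-\hat y\|_\infty\le\zeta$. There are three outcomes.

- There is no such $y$. Then a Farkas certificate separates $\hat y$ from the $\zeta$-neighborhood of $\mathcal K_\lambda$, and hence from $\mathcal C$.
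- The point $y$ is accepted. Then we stop.
- The point $y$ is not accepted. Then $\Gamma_y$ separates $\hat y$ from $\mathcal C$, because for all $y'\in\mathcal C$,
$$\Gamma_y(\hat y)>2C'\lambda-\beta\zeta\ge C'\lambda+\beta\zeta\ge\Gamma_y(y').$$

So whenever $\lambda\ge\mathrm{OPT}$, the ellipsoid method finds an accepted point within a known polynomial number of queries. We abandon a guess if $\mathcal K_\lambda$ is empty or if this number is exceeded.

Let $\omega$ be the smallest positive edge length or penalty, multiplied by the $T$-th power of the smallest positive transition probability. (If all lengths and penalties are zero, there is nothing to prove.) The expected cost of a deterministic policy is either $0$ or at least $\omega$.

Start with $\lambda=\omega/(2C'')$ and double it until a point is accepted. This takes polynomially many guesses. If $\mathrm{OPT}=0$, the first guess succeeds and the policy costs less than $\omega$, hence $0$. Otherwise we stop at some $\lambda\le2\,\mathrm{OPT}$.

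With Claim 3, we obtain the factor $C_h=16h^2C''=2^{O(h^2)}$. Each node has $O(\Lambda n)$ tokens, so the policy also runs within the stated time. ∎

## 4 Unknown Markov chains

*Proof of Theorem 2.* Write $C=C_h$, let $\nu$ be the stationary distribution on $\mathcal X$, and set
$$T=\Big\lceil\frac{2(C+1)kD}{\varepsilon}\Big\rceil,\qquad\eta=\frac{\varepsilon}{2(C+1)TD}.$$
Let $\widehat{\mathcal D}_x$ be the empirical distribution of the samples from state $x$, chosen arbitrarily if there are none. Let $\mathrm{err}(x)$ be its total variation distance from $\mathcal D_x$.

A distribution on $M$ outcomes is learned within total variation distance $\eta$, with probability $1-\delta$, from $O((M+\log(1/\delta))/\eta^2)$ samples [WOS+03]. With conditional oracles, apply this to each state, with failure probability $\delta/|\mathcal X|$. With the stationary oracle, apply it to the joint law of $(x,x',r)$, with accuracy $\eta/2$. By the triangle inequality, $\sum_x\nu_x\mathrm{err}(x)$ is at most twice the error in this joint law. In both cases, $O(|\mathcal X|(|\mathcal X|n+\log(|\mathcal X|/\delta))/\eta^2)$ calls ensure, with probability at least $1-\delta$, that
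$$\sum_x\nu_x\,\mathrm{err}(x)\le\eta.$$

For each starting state, apply Theorem 1 to the empirical chain with horizon $T$. Divide time into phases of length $T$. At the start of a phase, return to the initial configuration, at cost at most $kD$. Then run the lazy policy computed for the current state. If a transition of empirical probability zero occurs, serve the rest of the phase with any lazy policy.

A lazy policy pays at most $TD$ in a phase. Let $\epsilon_j$ be the sum of $\mathbb E\,\mathrm{err}(x_{t-1})$ over the steps of phase $j$, under the true chain. Starting from the state at the beginning of the phase, the true and empirical chains can be coupled to agree throughout it with probability at least $1-\epsilon_j$.

Let $O_j$ be the expected cost of an optimal long-run policy in phase $j$. Moving to its configuration and then following it is an online policy for that phase. So the true $T$-step optimum from the starting state has expectation at most $kD+O_j$. Apply the coupling once to our policy and once to a lazy $T$-step optimal policy. Our expected cost in phase $j$ is then at most
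$$kD+C(kD+O_j)+(C+1)TD\,\epsilon_j.$$
By irreducibility, the long-run average of $\epsilon_j$ is $T\sum_x\nu_x\mathrm{err}(x)\le T\eta$. Our average cost per step is therefore at most
$$Cg^*+(C+1)\Big(\frac{kD}T+TD\eta\Big)\le Cg^*+\varepsilon.\qquad∎$$

## 5 Limitations and conclusion

We have shown that Markov $k$-server admits a polynomial-time constant-factor approximation on trees of any fixed depth. This answers the question of [CT26] for that class of metrics, but not for general ones.

The factor $2^{O(h^2)}$ grows quickly, because the probability thresholds shrink at every level. It gives no improvement over competitive algorithms on trees of logarithmic depth, and so none for general metrics through tree embeddings. Also, the purely multiplicative guarantee is for a finite horizon, with running time polynomial in $T$. For average cost we retain an additive $\varepsilon$ and a polynomial dependence on $D/\varepsilon$, as [CT26] do.

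A natural next question is whether the dependence on $h$ can be removed.

## A Omitted proofs from Section 2

*Proof of Claim 3.* Replace each point located at an internal node by a new leaf, attached to that node by an edge of length zero. Round the positive lengths up to powers of two.

Treat the root as having $w=\infty$. Simultaneously reattach every other node $v$, with unchanged edge length, to its nearest proper ancestor $u$ with $w_u\ge w_v$. Then delete all subtrees that contain no point. The new tree has the required form and depth at most $h$. An old ancestor $u$ of a point remains its ancestor exactly when $w_u$ is at least every edge length on the old path from the point to $u$.

Consider two points, and let $m$ be the largest rounded length on the old path between them. The lower endpoint of an edge attaining $m$ still has exactly one of the two points in its subtree. So their new distance is at least $m$.

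Their lowest old common ancestor $u$ with $w_u\ge m$ remains a common ancestor. All edges between it and either point have length at most $m$. So the new distance is at most $2hm$.

The original distance lies in $[m/2,2hm]$. Distances therefore shrink by a factor of at most $2h$ and grow by a factor of at most $4h$. Penalties are unchanged, so the approximation factor grows by a factor of at most $8h^2$. ∎

*Proof of Claim 4.* A valid vector $G$ describes a placement of virtual servers: $1-G_v$ on each leaf $v$, and $\sum_vG_v-G_u$ on each internal node $u$, with the sum over its children. The subtree of $u$ then contains $n_u-G_u$ virtual servers. In particular, there are $k$ in total. The matching distance between the placements of two valid vectors $G$ and $G'$ is $\sum_uw_u|G_u-G'_u|$.

Update the virtual placement only when $G(t)$ is valid. By the triangle inequality, its total movement is at most $\sum_uw_u\mathrm{TV}(G_u)$.

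After each update, take a minimum-cost matching between real and virtual servers. By the triangle inequality, we can choose it to match a real and a virtual server on the same leaf to each other. Move every real server whose partner is on a leaf to that leaf.

The real servers remain on distinct leaves, and they cover every leaf with $G_v=0$. The matching distance decreases by at least the distance moved. It starts at zero, and it increases only through virtual movement. So the real movement is at most the virtual movement. ∎
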